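# Adaptive minimax estimation of weighted densities with unbounded or irregular weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $g=w(F)f$ from an i.i.d. sample with unknown density $f$ and distribution function $F$, the weight $w$ being known. For Lipschitz weights, Navarro, Chesneau and Fadili showed that the usual $L_p$ rates over Besov balls carry over from $f$ to $g$. We replace the Lipschitz condition by the necessary condition $w\in L_p$ and find that new rates appear. For weights with a power singularity at an endpoint, the minimax exponent is the smallest of five explicit numbers, each of which can prevail. For weights of $L_p$-smoothness $\beta$, bounded or not, the worst-case minimax rate is a sum of three terms. The estimators are adaptive. As an application, the component density of a series system of $m\ge2$ identical units has minimax $L_1$ rate exactly $n^{-s/(m(s+1))}$ when the system density has smoothness $s$.

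**Key words and phrases:** weighted density, unbounded weight, minimax rate, adaptation, Besov ball, pile-up model, series system.

## 1 Introduction

### 1.1 Problem statement

We observe i.i.d. variables $X_1,\dots,X_n$ with density $f$ and distribution function $F$ on a compact interval, taken to be $[0,1]$. Given a weight $w\ge0$ with $\int_0^1w=1$, we wish to estimate the density
$$g(x)=w(F(x))f(x)$$
under the $L_p$ risk, $1\le p<\infty$. Since $\int w(F)^pf=\|w\|_p^p$, the target lies in $L_p$ for every bounded $f$ if and only if $w\in L_p$. We ask how the attainable accuracy depends on such a weight.

### 1.2 Motivating examples

Several natural weights are not Lipschitz.

**Example 1.1 (Series systems and pile-up).** Let $X$ be the minimum of $m\ge2$ independent lifetimes with density $g$. Then $w(u)=m^{-1}(1-u)^{1/m-1}$, which is unbounded.

**Example 1.2 (Random maxima).** The maximum of $N$ copies of $X$, with $N\ge1$ independent of them, corresponds to $w(u)=\mathbb E(Nu^{N-1})$. This weight is Lipschitz only if $\mathbb EN^2<\infty$, and bounded only if $\mathbb EN<\infty$.

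**Example 1.3 (Trimming).** The law of $X$, given that it lies between its quantiles of orders $0<u_1<u_2<1$, corresponds to $w=\mathbf 1_{[u_1,u_2]}/(u_2-u_1)$.

### 1.3 Previous work

Navarro, Chesneau and Fadili [13, Theorem 3.1] proved upper bounds for a plug-in block thresholding estimator, for Lipschitz $w$ and $f\in B^s_{q,r}(M)$ with $s>1/q$. Comte and Rebafka [3] obtained $L_2$ oracle inequalities in the pile-up model, also for bounded Lipschitz weights. They compared plug-in and weighted estimators in [4]. Menzel and Morganti [12] showed that the map from the law of an order statistic to the parent law is in general not Lipschitz. They derived optimal rates, slower than $n^{-1/2}$, for the parent distribution function. We know of no corresponding published result for densities.

The case $w=1$ is classical; see [7], and [9] for unbounded supports. The logarithmic factors were refined, in Gaussian models, in [1, 8, 11]. Patschkowski and Rohde [15] showed that a density can be estimated faster at points where it is small. An integrated form of this effect is central here.

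### 1.4 Contributions and relation to prior work

We keep the density classes and the losses of [13].

1. For weights growing like $u^{-a}$ or $(1-u)^{-a}$, Theorem 3.1 gives the minimax exponent for every $0<a<1/p$ and all $s,q,r,p$. There are five regimes. In two of them the minimax rate is attained adaptively up to a constant. In two others we find the exact logarithmic rate for adaptive estimation. In the fifth, the exponent no longer improves with $s$.
2. Theorem 3.2 gives uniform consistency for every $w\in L_p$, and the worst-case minimax rate over weights of $L_p$-smoothness $\beta$. It identifies the smoothness threshold above which the weight costs nothing. For Lipschitz weights it recovers the rates of [13], and improves their logarithmic factors when $q<p\le q(2s+1)$.

A logarithmic gap between our bounds remains in the fifth regime and on the frontiers specified in the theorems. The estimators are defined by an optimization problem, and we make no claim about computing them quickly.

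Choosing an estimator in a multiscale confidence set goes back to Nemirovski [14]; see [5] for densities. Thresholds depending on ranks are in the spirit of [1], and the local choice of scale is that of [11]. The lower bound for adaptation uses the argument of [2, 10]. The main new tool is Lemma 3.6, which bounds the error simultaneously on all intervals of small probability.

### 1.5 Paper organization

Section 2 constructs the estimators. Section 3 states and proves the rates, and ends by returning to the examples.

## 2 Multiscale estimators

Throughout, $n$ is large and $\lambda=(\log n)/n$. The positive constants $C,c$ do not depend on $n$, on the sample, or on $f$ within its Besov ball. We write $P_f$ for the law with density $f$, and $P_n,F_n$ for the empirical measure and distribution function. A dyadic number is one of $1,\frac12,\frac14,\dots$.

### 2.1 Local polynomials and Besov balls

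Fix an integer $R\ge2$. Let $1\le q,r\le\infty$ and $1/q<s<R$, and put
$$s'=s-\frac1q,\qquad \sigma=\min(s',1),\qquad \alpha=\frac{s}{2s+1},\qquad \alpha'=\frac{s'}{2s'+1},\qquad p_*=q(2s+1).$$
With $\omega_R$ the modulus of smoothness of order $R$, the ball $B^s_{q,r}(M)$ consists of the densities on $[0,1]$ such that
$$\|f\|_q+\big\|\big(2^{js}\omega_R(f,2^{-j})_q\big)_{j\ge0}\big\|_{\ell_r}\le M .$$
This norm is equivalent to the usual one in terms of sufficiently regular wavelets.

Let $\mathcal D_j$ be the partition of $[0,1]$ into intervals of length $2^{-j}$, and let $\mathcal D=\bigcup_{0\le j\le\lceil\log_2n\rceil}\mathcal D_j$. Let $b_I(f)$ be the uniform distance on $I$ from $f$ to the polynomials of degree less than $R$. Set $H=\log n$ if $s'=1$ or $p=1$, and $H=1$ otherwise.

We use two standard properties of $f\in B^s_{q,r}(M)$ (see [6]):
$$\big\|(b_I(f))_{I\in\mathcal D_j}\big\|_{\ell_q}\le c_j2^{-js'}\quad\text{with }\|(c_j)\|_{\ell_r}\le C,\tag{2.1}$$
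$$\|f\|_\infty\le C,\qquad |f(x)-f(y)|\le C_0Hh^\sigma\quad\text{if }|x-y|\le h,\ h\ge\tfrac1{2n},\tag{2.2}$$
where $C_0\ge1$. For (2.1), Whitney's theorem and telescoping over the descendants of $I$ bound the left side by $C\sum_{k\ge j}2^{k/q}\omega_R(f,2^{-k})_q$. Property (2.2) follows from the embedding into $B^{s'}_{\infty,\infty}$.

### 2.2 Plug-in estimators

For a signed measure $\xi$ and an interval $I$ with left endpoint $x_I$, let
$$[\xi]_I=\max_{0\le k<R}\Big|\int_I\Big(\frac{x-x_I}{|I|}\Big)^kd\xi(x)\Big| .$$
Write $v_\mu(m)=\sqrt{\mu m}+\mu$. Fix $\kappa\ge1$ large enough in terms of $p$ and $R$. Let $\mathcal C$ be the set of continuous densities $f$ satisfying:

* **(C1)** $\|f\|_\infty<n$.
* **(C2)** $\sup_J|P_n(J)-P_f(J)|/v_\lambda(P_f(J))<\kappa$, the supremum being over all intervals.
* **(C3)** For every level $j$ of $\mathcal D$ and every integer $z\ge1$,
$$\#\{I\in\mathcal D_j:[P_n-P_f]_I\ge z\,v_{1/n}(P_f(I))\}\le\kappa(2^je^{-z}+\log n).$$

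For two continuous densities $f,f_1$, put $d_I=[P_f-P_{f_1}]_I/|I|$ and
$$U_{f,f_1}(x)=\min\Big\{|f(x)-f_1(x)|,\ \min_{I\in\mathcal D,\ I\ni x}\big(b_I(f)+d_I\big)\Big\}.$$
Given a bounded function $V\ge0$, which may depend on the data, define
$$\Psi_V(f)=\sup_{f_1\in\mathcal C}\|VU_{f,f_1}\|_p .$$
Let $\hat f_V\in\mathcal C$ minimize $\Psi_V$ over $\mathcal C$ to within $1/n$, with $\hat f_V=1$ if $\mathcal C$ is empty. For the uniform norm, $\mathcal C$ is relatively open in the separable space of continuous densities, and $U_{f,f_1}$ is Lipschitz in $(f,f_1)$. Both optimizations can therefore be restricted to a fixed dense sequence, which makes $\hat f_V$ measurable.

**Endpoint singularities of order $a$.** Let $\rho(u)=\min(u,1-u)$ and take $V=(\rho(F_n)+\lambda)^{-a}$. Let $\hat F$ be the distribution function of $\hat f_V$. With $\tau=256\kappa^4\lambda$, let $x_0,x_1$ be its quantiles of orders $\tau$ and $1-\tau$. Replace $\hat f_V$ by its average on each of $[0,x_0]$ and $[x_1,1]$. This gives a density $\tilde f$ with distribution function $\tilde F$. Set
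$$\hat g_1=w(\tilde F)\tilde f .$$

**General weights.** Let $w_k$ be obtained by averaging $w$ over each cell of $\mathcal D_k$, and let $k_n=\lceil\frac12\log_2n\rceil$. Take $V=w_{k_n}(F_n)$ and set
$$\hat g_2=w_{k_n}(F_n)\hat f_V .$$

Neither estimator depends on $s,q,r$ or $M$.

## 3 Estimator convergence rates

The first two assumptions below are always in force. The third is used only in Theorem 3.1(i).

* **(A.1)** $f\in B^s_{q,r}(M)$, with $1\le q,r\le\infty$ and $1/q<s<R$.
* **(A.2)** $w\in L_p$.
* **(A.3)** $w$ is locally Lipschitz on $(0,1)$, with $w\le L\rho^{-a}$ and $|w'|\le L\rho^{-a-1}$.

Write
$$\mathcal R_n(\hat g)=\sup_{f\in B^s_{q,r}(M)}\big(\mathbb E\|\hat g-g\|_p^p\big)^{1/p},\qquad \mathcal R_n^*(w)=\inf_{\hat g}\mathcal R_n(\hat g).$$
In all lower bounds, the radius of a Besov ball is assumed to exceed a constant $M_0(s,q,r,R)$.

For $0<a<1/p$, let $\nu$ be the smallest of
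$$\nu_1=\frac s{2s+1},\quad \nu_2=\frac{(1-a)s}{s+1},\quad \nu_3=\frac{s'+1/p-a}{2s'+1},\quad \nu_4=\frac{s'+1/p}{s'+1}-a,\quad \nu_5=\frac{1+1/p}2-a,$$
and put
$$\Theta_n(a)=\begin{cases}n^{-\nu}&\text{if the minimizing index is unique and is 1 or 2,}\\ \lambda^{\nu}&\text{if it is unique and is 3, 4 or 5,}\\ \lambda^\nu(\log n)^2&\text{if it is not unique.}\end{cases}$$

**Theorem 3.1.** *Let $0<a<1/p$.*

*(i) Under (A.3), $\mathcal R_n(\hat g_1)\le C\,\Theta_n(a)$.*

*(ii) If $w\ge c\rho^{-a}$ near $0$ or near $1$, then*
$$\mathcal R_n^*(w)\ge c\max\{n^{-\nu_1},n^{-\nu_2},n^{-\nu_3},n^{-\nu_4},(n\log n)^{-\nu_5}\}.$$

*(iii) Let $w$ be as in (ii) and $i\in\{3,4\}$. If an estimator $\hat g$ has maximal risk $O(n^{-\nu_i-\eta})$, for some $\eta>0$, over some other Besov ball, then $\mathcal R_n(\hat g)\ge c\lambda^{\nu_i}$.*

When $\nu_3$ or $\nu_4$ is the unique minimum, it is strictly increasing in $s$. By (iii), no estimator that adapts to $s$ can then improve on $\Theta_n(a)$.

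All five regimes occur. For small $a$, the minimum is $\nu_1$ if $p<p_*$ and $\nu_3$ if $p>p_*$. It is $\nu_2$ for $p=1$ and $a\ge1/2$. For $(p,q,a)=(3/2,1,3/5)$, it is $\nu_4$ at $s=3/2$ and $\nu_5$ at $s=3$.

The second theorem involves the rate of the unweighted problem,
$$\psi_n=\begin{cases}n^{-\alpha}&\text{if }p<p_*,\\ \lambda^{\alpha}(\log n)^{(1-q/r)_+/p}&\text{if }p=p_*,\\ \lambda^{(s'+1/p)/(2s'+1)}&\text{if }p>p_*,\end{cases}$$
and the modulus $\omega(w,t)=\sup_{0<h\le t}\|w(\cdot+h)-w\|_{L_p[0,1-h]}$. For $t<\eta$, let $\omega^\eta(w,t)$ be the same quantity with the norm taken over $[\eta,1-\eta]$.

**Theorem 3.2.** *(i) For every $w\in L_p$,*
$$\mathcal R_n(\hat g_2)\le C\Big(\omega(w,n^{-1/2})+\inf_{B\ge1}\big\{B\psi_n+\|(w-B)_+\|_p\big\}\Big),$$
*and the right side tends to $0$.*

*(ii) If $\omega(w,t)\le Lt^\beta$ for all $t$, where $0<\beta<1$, then*
$$\mathcal R_n(\hat g_2)\le C\Big(\psi_n+n^{-\beta/2}+n^{-(1+\beta-1/p)s/(s+1)}\Big).\tag{3.1}$$
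*In the single case $\beta=1/p-\alpha\ge2\alpha$, the right side is to be multiplied by $(\log n)^3$.*

*(iii) For every $w\in L_p$ and $0<\eta<1/2$, we have $\mathcal R^*_n(w)\ge c\big(\psi_n+\omega^\eta(w,n^{-1/2})\big)$.*

*(iv) The weight proportional to $u^{\beta-1/p}+(u-\frac12)^{\beta-1/p}\mathbf 1_{\{u>1/2\}}$ satisfies the hypothesis of (ii), and its minimax risk is at least a constant times the right side of (3.1).*

By (i) and (iii), every bounded weight that is Lipschitz near $0$ and $1$, however irregular elsewhere, satisfies
$$\mathcal R_n^*(w)\asymp\psi_n+\omega(w,n^{-1/2}).\tag{3.2}$$
Parts (ii) and (iv) give a sharp replacement for the Lipschitz condition. Let $\nu_0=\min\{\alpha,(s'+1/p)/(2s'+1)\}$ and $\beta_*=\max\{2\nu_0,1/p-\alpha\}<1$. If $\beta>\beta_*$, every weight of smoothness $\beta$ has minimax rate $\psi_n$. If $\beta<\beta_*$, some such weight loses a power of $n$.

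### 3.1 Auxiliary results

**Lemma 3.3.** *(a) Under (A.1), $\mathbb P(f\notin\mathcal C)\le Cn^{-2p}$.*

*(b) For any $f,f_1\in\mathcal C$, any interval $J$ and any $I\in\mathcal D$, we have $P_n(J)+\lambda\asymp P_f(J)+\lambda$ and*
$$|P_{f_1}(J)-P_f(J)|\le4\kappa^2v_\lambda(P_f(J)),\qquad |I|d_I\le4\kappa^2v_\lambda(P_f(I)).\tag{3.3}$$
*Moreover, for each level $j$ of $\mathcal D$ and each integer $z\ge1$,*
$$|I|d_I\le4z^2v_{1/n}(P_f(I))\tag{3.4}$$
*for all $I\in\mathcal D_j$ outside a family of total length at most $2\kappa(e^{-z}+2^{-j}\log n)$.*

*Proof.* (a) Condition (C1) holds for large $n$. For (C2), the transformation $X_i\mapsto F(X_i)$ reduces us to uniform variables. Apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints in $n^{-1}\mathbb Z$, and approximate any other interval by these from inside and outside.

For (C3), first let the sample size be Poisson with mean $n$, keeping the normalization $1/n$ in $P_n$. If $|\varphi|\le\mathbf 1_I$ and $\theta=\pm(1+\sqrt{nP_f(I)})^{-1}$, then
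$$\log\mathbb E\exp\Big(\theta n\int\varphi\,d(P_n-P_f)\Big)=n\int(e^{\theta\varphi}-1-\theta\varphi)f\le\theta^2nP_f(I)\le1 .$$
Thus each $I\in\mathcal D_j$ is counted in (C3) with probability at most $2eRe^{-z}$, independently of the others. A sum $Z$ of independent indicators satisfies $\mathbb P(Z\ge2\mathbb EZ+x)\le e^{-x}$.

Take $x=\kappa\log n$ and sum over $j$ and $z\le n$. Then condition on the sample size being $n$, which costs a factor $C\sqrt n$. For that sample size the counts vanish when $z>n$, since $[P_n-P_f]_I\le1$. This proves (a) for large $\kappa$.

(b) For $z\ge1$ and $m,m_1\ge0$,
$$|m_1-m|\le z\big(v_\mu(m)+v_\mu(m_1)\big)\quad\Longrightarrow\quad v_\mu(m_1)\le3z\,v_\mu(m).\tag{3.5}$$
Indeed, with $x^2=m/\mu$ and $y^2=m_1/\mu$, the hypothesis gives $y^2-x^2\le z(x+y+2)$, hence $y\le x+2z$.

The assertions about $J$ follow from (C2) and (3.5). Each monomial in $[\cdot]_I$ is an average of indicators of subintervals of $I$, which gives the second part of (3.3).

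If $I$ is counted in (C3) for neither density, then $|I|d_I\le z(v_{1/n}(P_f(I))+v_{1/n}(P_{f_1}(I)))$. Since $|P_f(I)-P_{f_1}(I)|\le|I|d_I$, (3.5) yields (3.4). ∎

**Lemma 3.4.** *If $f\in\mathcal C$, then $\|V(\hat f_V-f)\|_p\le C(\Psi_V(f)+1/n)$.*

*Proof.* By equivalence of norms on polynomials of degree less than $R$,
$$\sup_I|f-f_1|\le C\big(b_I(f)+b_I(f_1)+d_I\big).$$
Fix $x$. The two intervals attaining the inner minima in $U_{f,f_1}(x)$ and $U_{f_1,f}(x)$ are nested. Apply the last inequality to the smaller one, and use that $b_I$ increases with $I$. This gives $|f-f_1|\le C(U_{f,f_1}+U_{f_1,f})$. Taking $f_1=\hat f_V$, we obtain
$$\|V(\hat f_V-f)\|_p\le C\big(\Psi_V(f)+\Psi_V(\hat f_V)\big)\le C\big(2\Psi_V(f)+1/n\big).\qquad∎$$

For $0<\mu<1/2$ and $\epsilon,\ell\in(0,1]$, define
$$\Phi_\mu(\epsilon,\ell)=\min\{\epsilon,\ (\mu\epsilon)^\alpha\ell^{-1/p_*},\ (\mu\epsilon)^{\alpha'}\},\qquad T_\mu(\epsilon,\ell)=\epsilon^{-a}\ell^{1/p-a}\Phi_\mu(\epsilon,\ell).$$
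Here $\Phi_\mu$ will be the size of the error on a set of length $\ell$ where the density has height $\epsilon$. The associated bandwidth $h_\mu=(\mu\epsilon\ell^{2/q})^{1/(2s+1)}$ satisfies
$$h_\mu^s\ell^{-1/q}=\sqrt{\mu\epsilon/h_\mu}=(\mu\epsilon)^\alpha\ell^{-1/p_*},\qquad (h_\mu/\ell)^{2s+1}=\mu\epsilon/\ell^{2s'+1}.\tag{3.6}$$
Let $Q_i=(\epsilon_i,\ell_i)$ be the points
$$Q_1=(1,1),\quad Q_2=(\mu^{\frac s{s+1}},1),\quad Q_3=(1,\mu^{\frac1{2s'+1}}),\quad Q_4=(\mu^{\frac{s'}{s'+1}},\mu^{\frac1{s'+1}}).$$
By substitution, at each $Q_i$ the second entry of $\Phi_\mu$ attains the minimum, $h_\mu\le\ell_i$, and $T_\mu(Q_i)=\mu^{\nu_i}$. At $Q_3$ and $Q_4$ we have $h_\mu=\ell_i$.

**Lemma 3.5.** *Let $0<a<1/p$ and $\nu'=\min_{i\le4}\nu_i$. The sum of $T_\mu$ over all dyadic pairs $(\epsilon,\ell)$ is at most $C\mu^{\nu'}\log^2(1/\mu)$. If a single index $i\le4$ attains $\nu'$, then for some $\eta>0$ independent of $\mu$,*
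$$T_\mu(\epsilon,\ell)\le\mu^{\nu'}\exp\big(-\eta|\log(\epsilon/\epsilon_i)|-\eta|\log(\ell/\ell_i)|\big),\tag{3.7}$$
*so that the sum is at most $C\mu^{\nu'}$.*

*Proof.* Let $b<1$ and $\gamma>0$. The logarithm of $\epsilon^{-b}\ell^\gamma\Phi_\mu$ is piecewise affine in $(\log\epsilon,\log\ell)$ on a quadrant. It tends to $-\infty$ at infinity because $\Phi_\mu\le\epsilon$. Its maximum is therefore attained at a vertex of the subdivision into affine pieces. The only possible vertices are the corner $Q_1$, the break points $Q_2$ and $Q_3$ on the two edges, and the point $Q_4$ where all three entries agree.

Taking $(b,\gamma)=(a,1/p-a)$ gives $T_\mu\le\min\{\mu^{\nu'},\epsilon^{1-a}\ell^{1/p-a}\}$, which implies the first claim.

The values at the $Q_i$ are powers of $\mu$ whose exponents are continuous in $(b,\gamma)$. A unique maximizer thus remains a maximizer for the four choices $(b,\gamma)=(a\pm\eta,1/p-a\pm\eta)$, with $\eta$ small. This is (3.7). ∎

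Put $\bar\nu=\min(\nu_4,\nu_5)=(\sigma+1/p)/(\sigma+1)-a$. Since $\nu<1/2$, and since $H\ne1$ forces $\nu_4=\nu_5$, we have in all cases
$$H^2\big(\lambda^{1/2}\log n+\lambda^{\bar\nu}\big)\le C\,\Theta_n(a).\tag{3.8}$$

**Lemma 3.6.** *Let $f$ satisfy (A.1), let $f,f_1\in\mathcal C$, and write $U=U_{f,f_1}$. For dyadic $t\in[\lambda,1]$, put*
$$S(t)=\sup\{\|U\|_{L_p(J)}:\ J\text{ an interval with }P_n(J)\le2t\}.$$
*Then, with constants independent of $f_1$:*

*(a) $S(t)\le Ct^{1/p}$;*

*(b) $\sum_tt^{-a}S(t)\le C\,\Theta_n(a)$ for every $0<a<1/p$;*

*(c) $\|U\|_p\le C\psi_n$.*

*Proof.* Fix $J$ with $P_n(J)\le2t$. Lemma 3.3 gives $\int_JU\le P_f(J)+P_{f_1}(J)\le Ct$. The choice $I=[0,1]$ shows that $U\le C$. This proves (a).

Let $U^*$ be the decreasing rearrangement of $U\mathbf 1_J$. For dyadic $\ell$, set $\epsilon=\min(1,t/\ell)$. The same two bounds give
$$U^*(\ell)\le C\epsilon.\tag{3.9}$$

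*Step 1: bounds at a fixed scale.* We claim that, for $0<h\le1$,
$$U^*(\ell)\le C\big(h^s\ell^{-1/q}+\sqrt{\lambda\epsilon/h}\big)\qquad\text{if }h\le\ell/8,\tag{3.10}$$
$$U^*(\ell)\le C\log^2(e/\ell)\big(h^s\ell^{-1/q}+\sqrt{\epsilon/(nh)}\big)\qquad\text{if }16\kappa h\log n\le\ell,\tag{3.11}$$
$$U^*(\ell)\le C\big(h^{s'}+\sqrt{\lambda\epsilon/h}+\sqrt{H\lambda}\big).\tag{3.12}$$
Let $\mu=1/n$ for (3.11), and $\mu=\lambda$ for the other two. If $\epsilon h<\mu$, the claims follow from (3.9). So suppose $\epsilon h\ge\mu$, and round $h$ down to a dyadic number $2^{-j}$. Then $j$ is a level of $\mathcal D$, and $\mu/h\le C\sqrt{\mu\epsilon/h}$.

For (3.10), discard three families of cells of $\mathcal D_j$:

* those with $b_I(f)>Ch^s\ell^{-1/q}$;
* those contained in $J$ with $P_f(I)>C\epsilon h$;
* the at most two cells that meet $J$ without being contained in it.

For $C$ large, each family has total length at most $\ell/4$. This follows from (2.1) for the first, and from $P_f(J)\le Ct$ and the boundedness of $f$ for the second. On the rest of $J$, use $U\le b_I(f)+d_I$ and (3.3).

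For (3.11), choose an integer $z\asymp\log(e/\ell)$ with $16\kappa e^{-z}\le\ell$. Discard also the cells violating (3.4), whose total length is at most $\ell/4$, and use (3.4) in place of (3.3).

For (3.12), note that $f(x)\le C\epsilon$ on $J$ outside a set of length $\ell$. By (2.2), the cell containing such an $x$ has $P_f(I)\le Ch(\epsilon+Hh^\sigma)$. Also $b_I(f)\le Ch^{s'}$. Now (3.3) gives (3.12) with last term $\sqrt{H\lambda h^{\sigma-1}}$, as required when $s'\ge1$. When $s'<1$, the Hölder bound in (2.2) holds without the factor $H$, and $\sqrt{\lambda h^{s'-1}}\le h^{s'}+\lambda/h$.

*Step 2: choice of the scale.* We show that
$$U^*(\ell)\le C\Phi_\lambda(\epsilon,\ell)+C\sqrt{H\lambda}\,\min(1,\sqrt t/\ell).\tag{3.13}$$
If $\ell^{2s'+1}\ge\lambda\epsilon$, the second entry of $\Phi_\lambda$ is at most the third. Use (3.9), and (3.10) with $h=h_\lambda/8$, which is allowed by (3.6).

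If $\ell^{2s'+1}<\lambda\epsilon$, the third entry is at most the second. Then (3.12) with $h=(\lambda\epsilon)^{1/(2s'+1)}$ gives $U^*(\ell)\le C((\lambda\epsilon)^{\alpha'}+\sqrt{H\lambda})$. Also, (3.10) with $h=\ell/8$ gives $U^*(\ell)\le C\sqrt{\lambda\epsilon/\ell}\le C\sqrt{\lambda t}/\ell$. These two bounds and (3.9) imply (3.13).

Next let $\theta=1/(2s'+2)$. For $\ell\ge n^{-\theta}$, (3.6) shows that $h_{1/n}/\ell$ is at most a fixed negative power of $n$. Thus (3.11) applies with $h=h_{1/n}$, and together with (3.9) it gives
$$U^*(\ell)\le C\log^2(e/\ell)\,\Phi_{1/n}(\epsilon,\ell)\qquad(\ell\ge n^{-\theta}).\tag{3.14}$$

*Step 3: proof of (b).* We have $\|U\|_{L_p(J)}\le C\sum_\ell\ell^{1/p}U^*(\ell)$, the sum being over dyadic $\ell$, and the preceding bounds are uniform in $J$.

The second term of (3.13) contributes to $\sum_tt^{-a}S(t)$ at most
$$CH^2\sqrt\lambda\sum_tt^{1/(2p)-a}\le CH^2\big(\lambda^{1/2}\log n+\lambda^{\nu_5}\big)\le C\,\Theta_n(a).$$
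Here one factor $H$ absorbs the logarithm produced by the sum over $\ell$ when $p=1$.

For the first term, a pair with $t\le\ell$ has $t=\epsilon\ell$ and contributes at most $CT_\lambda(\epsilon,\ell)$. For fixed $\ell$, the pairs with $t>\ell$ contribute at most $CT_\lambda(1,\ell)$ in total, since $a>0$. Lemma 3.5 now proves (b), unless the unique minimizing index is 1 or 2.

In that case $\ell_i=1$. By (3.7), the terms $T_\lambda$ with $\ell<n^{-\theta}$ sum to at most $C\lambda^\nu n^{-\theta\eta}\le Cn^{-\nu}$. For $\ell\ge n^{-\theta}$, use (3.14) instead of (3.13). By (3.7) again, these terms sum to at most $Cn^{-\nu}\sum_\ell\ell^\eta\log^2(e/\ell)\le Cn^{-\nu}$.

*Step 4: proof of (c).* If $p<p_*$, then $\nu_1$ is the unique minimum for small $a>0$. So (c) follows from (b), because $\|U\|_p=S(1)$.

Let $p\ge p_*$, and let $j^*$ be the first $j$ with $2^j\ge\lambda^{-1/(2s'+1)}$. Put $y_j=C\sqrt{\lambda2^j}$ with $C$ large. For $j\le j^*$, (3.3) gives $d_I\le y_j/2$ on $\mathcal D_j$. By (2.1), it follows that $|\{U>y_j\}|\le C(c_j2^{-js}/y_j)^q$ and $U\le y_{j^*}$. Hence
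$$\|U\|_p^p\le y_0^p+\sum_{j<j^*}y_{j+1}^p|\{U>y_j\}|\le C\lambda^{p/2}+C\lambda^{(p-q)/2}\sum_{j<j^*}2^{j(p-p_*)/2}c_j^q\le C\psi_n^p .$$
The last step is a geometric sum if $p>p_*$, and Hölder's inequality if $p=p_*$. ∎

**Lemma 3.7.** *We have $\|w-w_k\|_p\le2\omega(w,2^{-k})$. For every bounded density $f$ on $\mathbb R$,*
$$\mathbb E\|(w_{k_n}(F_n)-w(F))f\|_p^p\le C\|f\|_\infty^{p-1}\omega(w,n^{-1/2})^p .$$

*Proof.* Let $e_1,\dots,e_{2^k}$ be the successive values of $w_k$. Jensen's inequality gives both the first claim and $2^{-k}\sum_i|e_{i+1}-e_i|^p\le\omega(w,2^{-k})^p$.

Take $k=k_n$ and $m=1+\lceil2^k\|F_n-F\|_\infty\rceil$. The set where $F$ lies in the $i$th cell has $P_f$-measure $2^{-k}$. On this set, $|w_k(F_n)-w_k(F)|\le\sum_{|l-i|\le m}|e_{l+1}-e_l|$. Therefore
$$\int|w_k(F_n)-w_k(F)|^pf\le(2m+1)^p\omega(w,2^{-k})^p.$$
The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\sqrt n\|F_n-F\|_\infty>x)\le2e^{-2x^2}$, gives $\mathbb Em^p\le C$. Finally, $\int|w_k(F)-w(F)|^pf=\|w_k-w\|_p^p$. ∎

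### 3.2 Proofs of the upper bounds

By (C1), both estimators satisfy $\|\hat g_i\|_p\le Cn\|w\|_p$. By Lemma 3.3(a), the event $\{f\notin\mathcal C\}$ therefore contributes $O(1/n)$ to the risk. We work on its complement and write $\hat f=\hat f_V$.

**Proof of Theorem 3.1(i).** The sets $\{F_n\le t\}$ and $\{1-F_n\le t\}$ are intervals of empirical mass at most $2t$. The sum of their indicators, weighted by $t^{-a}$ over dyadic $t\in[\lambda,1]$, is at least $cV$. Lemmas 3.4 and 3.6(b) thus give
$$\|V(\hat f-f)\|_p\le C\,\Theta_n(a).\tag{3.15}$$
By Lemma 3.3, $V\asymp(\rho(F)+\lambda)^{-a}$.

*The interval $[x_0,x_1]$.* Here (3.3) and the choice of $\tau$ give
$$|\hat F-F|\le4\kappa^2v_\lambda(\rho(\hat F))\le\rho(\hat F)/2.$$
Hence $\rho\asymp\rho(F)\ge\tau/2$ between $F$ and $\hat F$, and $|\hat F-F|\le C\sqrt{\lambda\rho(F)}$. By (A.3),
$$|\hat g_1-g|\le CV|\hat f-f|+CD,\qquad D=\rho(F)^{-a-1}|\hat F-F|f .$$
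By symmetry, it suffices to bound $D$ where $F\le1/2$. Let $E$ be the part of this region where $f\le2C_0HF^{\sigma/(\sigma+1)}$. Substituting $u=F(x)$,
$$\int_ED^p\le CH^{p-1}\lambda^{p/2}\int_{\tau/2}^1u^{p(\bar\nu-1/2)-1}du\le CH^p\big(\lambda^{p/2}\log n+\lambda^{p\bar\nu}\big).$$
This is at most $C\Theta_n(a)^p$ by (3.8). When $p=1$, the computation needs no bound on $f$ and covers the whole region.

Let $p>1$, let $x$ be a point of the region outside $E$, and put $h=F(x)^{1/(\sigma+1)}$. By (2.2), $f\ge f(x)/2$ within distance $h$ of $x$. If $x\ge h$, then $F(x)\ge hf(x)/2>h^{\sigma+1}=F(x)$, which is impossible. So $x<h$, and $F(x)\ge xf(x)/2$. Since $V(y)\ge cF(x)^{-a}$ for $y\le x$, we get
$$D(x)\le\frac Cx\int_0^xV|\hat f-f| .$$
Hardy's inequality and (3.15) bound the $L_p$ norm of the right side by $C\Theta_n(a)$.

*The interval $[0,x_0]$.* We have $\tau/2\le F(x_0)\le2\tau$. Put $h_0=(\tau/(4C_0H))^{1/(\sigma+1)}$. On intervals of length at most $h_0$, the oscillation of $f$ is at most $\tau/(4h_0)$. Moreover,
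$$\lambda^{1-a}h_0^{1/p-1}\le CH\lambda^{\bar\nu}\le C\,\Theta_n(a).\tag{3.16}$$

Suppose $x_0\ge h_0$. Every point of $[0,x_0]$ lies in a subinterval of length $h_0$ and mass at most $2\tau$, so both $f$ and $\tilde f$ are at most $C\tau/h_0$ there. The integrals of $g^p$ and $\hat g_1^p$ over $[0,x_0]$ are then at most $C(\tau/h_0)^{p-1}\int_0^{2\tau}u^{-ap}du$, and (3.16) applies.

Suppose $x_0<h_0$. Then $f\asymp\tilde f=\tau/x_0$ on $[0,x_0]$, and
$$\delta:=\sup_{[0,x_0]}|\tilde f-f|\le\frac\tau{4h_0}+x_0^{-1/p}\|\hat f-f\|_{L_p[0,x_0]} .$$
Since $F(x)\asymp\tilde F(x)=\tau x/x_0$ and $|\tilde F(x)-F(x)|\le\delta x$, (A.3) gives $|\hat g_1(x)-g(x)|\le C\delta(\tau x/x_0)^{-a}$. As $ap<1$,
$$\|\hat g_1-g\|_{L_p[0,x_0]}\le C\delta\lambda^{-a}x_0^{1/p}\le C\lambda^{1-a}h_0^{1/p-1}+C\|V(\hat f-f)\|_p .$$
Conclude by (3.15) and (3.16). The interval $[x_1,1]$ is symmetric. ∎

**Proof of Theorem 3.2(i) and (ii).** Write
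$$\hat g_2-g=V(\hat f-f)+(w_{k_n}(F_n)-w(F))f.$$
By Lemmas 3.4 and 3.7, it remains to bound $\|w_{k_n}(F_n)U\|_p$ uniformly in $f_1\in\mathcal C$.

For $k\le k_n$, the preimage under $F_n$ of a cell of $\mathcal D_k$ is an interval of empirical mass at most $2^{1-k}$. Hence any function $\zeta$ that is constant on these cells satisfies
$$\|\zeta(F_n)U\|_p\le2^{k/p}\|\zeta\|_p\,S(2^{-k}).\tag{3.17}$$

For (i), split $w=\min(w,B)+(w-B)_+$. The first part contributes at most $CB\psi_n$ by Lemma 3.6(c). The second contributes at most $C\|(w-B)_+\|_p$ by (3.17) and Lemma 3.6(a). The bound tends to zero by the continuity of translations in $L_p$ and the choice $B=\psi_n^{-1/2}$.

For (ii), write $w_{k_n}=1+\sum_{k=1}^{k_n}(w_k-w_{k-1})$, where $\|w_k-w_{k-1}\|_p\le C2^{-k\beta}$. With $a=1/p-\beta$, (3.17) gives
$$\|w_{k_n}(F_n)U\|_p\le C\sum_tt^{-a}S(t).$$

If $a<0$, this is at most $C\psi_n$.

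If $a>0$, it is at most $C\Theta_n(a)$. Now $\nu_3=(s'+\beta)/(2s'+1)>\beta/2$ and $\nu_4,\nu_5\ge\beta$. So either $\nu>\beta/2$, or only the indices 1 and 2 can attain $\nu$. These two tie exactly when $a=\alpha$. Since $n^{-\nu_1}\le\psi_n$ and $n^{-\nu_2}$ is the last term of (3.1), the claim follows, with the stated exception.

If $a=0$, bound the sum by the one for a small $a'>0$. For such $a'$ we still have $\nu_3,\nu_4,\nu_5>\beta/2$, and also $\nu_2>\nu_1$. Hence $\Theta_n(a')\le C(n^{-\alpha}+n^{-\beta/2})$. ∎

**Remark 3.8.** For bounded weights, compact support is not needed. By Lemma 3.7, for any estimator $\check f$ of a bounded density on $\mathbb R$, the risk of $w_{k_n}(F_n)\check f$ is at most $\|w\|_\infty$ times that of $\check f$, plus $C\omega(w,n^{-1/2})$. One may take for $\check f$ the estimator of [9] or, on an interval, the block thresholding estimator used in [13].

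### 3.3 Proofs of the lower bounds

We use two standard facts from [16, Chapter 2].

* Two laws at bounded Kullback divergence force a risk of at least a constant times the distance between their targets.
* If $K\ge4$ laws are each within divergence $\frac14\log K$ of a common law, any test between them has average error probability at least $1/4$ (Fano's inequality).

**A common construction.** Fix a $C^\infty$ density $\chi$ supported in $[1/2,1]$, and let $f_\epsilon=\epsilon+(1-\epsilon)\chi$ for $0<\epsilon\le1$. Choose $M_0$ so that these densities, and all affine densities, have Besov norm at most $M_0/2$.

Fix $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. For a dyadic interval $I$ of length $h$, put $\phi_I(x)=\phi'((x-x_I)/h)$. We only use intervals such that $f_\epsilon=\epsilon$ on $[0,\sup I]$, and amplitudes $0<\delta\le c\epsilon$.

Adding $\delta\phi_I$ to $f_\epsilon$ changes neither $F$ nor $g$ outside $I$. Let $\Delta_I$ be the $L_p$ norm of the change in $g$. With $W(u)=\int_0^uw$, the function $W(F)$ is a primitive of $g$. Hölder's inequality therefore gives
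$$\Delta_I\ge h^{1/p-1}\big(W(\epsilon x+\delta h)-W(\epsilon x)\big)\quad\text{for every $x$ in the middle half of }I.\tag{3.18}$$

Arrange pairwise disjoint intervals into groups. A group consists of $K\ge4$ intervals with a common length $h$ and a common amplitude $\delta$, such that
$$n\delta^2h\|\phi'\|_2^2/\epsilon\le\tfrac14\log K.\tag{3.19}$$
Perturb $f_\epsilon$ on one interval of each group, chosen uniformly and independently. A sum of $m$ distinct functions $\phi_I$ of level $j$ has $\omega_R(\cdot,t)_q\le C\min(1,2^jt)^R(m2^{-j})^{1/q}$. So if level $j$ carries $m_j$ groups with amplitude $\delta_j$, the perturbation has Besov norm at most
$$C\big\|(\delta_j2^{js'}m_j^{1/q})_j\big\|_{\ell_r}.\tag{3.20}$$

On the union of a group, $g$ depends only on the choice made in that group. Condition on the other choices and apply Fano's inequality, the common law being the one with this group unperturbed. The divergence is at most the left side of (3.19). Summing over the groups, we obtain, whenever (3.20) is at most $M/2$,
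$$\mathcal R_n^*(w)^p\ge c\sum_{\text{groups }\mathcal G}\ \min_{I\in\mathcal G}\Delta_I^p.\tag{3.21}$$
In each application below, the conditions on (3.19) and (3.20) hold once the constant in the amplitude is small enough.

**Proof of Theorem 3.1(ii) and (iii).** By reflection, assume $w(u)\ge cu^{-a}$ on $(0,u_0]$, with $u_0\le1/2$.

Let $i\le4$, $\mu=1/n$ and $(\epsilon,\ell)=Q_i$. Take $h$ dyadic with $u_0h_\mu/8<h\le u_0h_\mu/4$, and $\delta=c\,\Phi_\mu(Q_i)$. Form as many groups of four as possible from the dyadic intervals of length $h$ in $[0,u_0\ell]$. The number of groups is of order $\ell/h$. By (3.6), both (3.20) and the left side of (3.19) are at most a small constant. By (3.18),
$$\Delta_I\ge c(\epsilon\ell)^{-a}\delta h^{1/p}.$$
Thus (3.21) gives $\mathcal R_n^*(w)\ge cT_\mu(Q_i)=cn^{-\nu_i}$.

For $\nu_5$, compare the densities $2x$ and $2(1-\delta)x+\delta$, with $\delta=(n\log n)^{-1/2}$. The divergence of the first sample law from the second is at most $n\delta^2\int_0^1(x+\delta)^{-1}dx\le C$. At $x=\delta$, the two distribution functions equal $\delta^2$ and $(2-\delta)\delta^2$. The $L_p$ distance between the targets is therefore at least
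$$\delta^{1/p-1}\big(W(\tfrac32\delta^2)-W(\delta^2)\big)\ge c\delta^{2\nu_5}.$$
This completes (ii).

For (iii), repeat the construction at $Q_i$ with $\mu=\lambda$, but perturb a single fixed interval $I$. Since $h\asymp\ell$, we have $\Delta_I\ge c\lambda^{\nu_i}$. Let $\mathbb P_0,\mathbb P_1$ be the unperturbed and perturbed sample laws, and $g_0$ the unperturbed target. If the constant in $\delta$ is small,
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le\exp(Cn\delta^2h/\epsilon)\le n^{\eta p/2}.$$
The density $f_\epsilon$ belongs to the other Besov ball. Hence $A=\{\|\hat g-g_0\|_p\ge\Delta_I/2\}$ has $\mathbb P_0(A)\le Cn^{-\eta p}$, and the Cauchy–Schwarz inequality gives $\mathbb P_1(A)\to0$. Outside $A$, the loss under $\mathbb P_1$ is at least $\Delta_I/2$. ∎

**Proof of Theorem 3.2(iii) and (iv).** Take $\epsilon=1$. Call $I$ *good* if the mean of $w$ over its third quarter $I'$ is at least $1/2$. We have $|\{w\ge1\}|>0$, while $w_j\to w$ and $w_{j+2}-w_j\to0$ in $L_1$. Hence the good intervals of $\mathcal D_j$ have total length at least some $c_w>0$ for all large $j$.

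For good $I$ and $\delta\le1/4$, averaging (3.18) over the middle half of $I$ gives
$$\Delta_I\ge2\delta h^{1/p-1}\int_{I'}w\ge\tfrac14\delta h^{1/p}.$$
We apply (3.21) in three cases.

*Case $p<p_*$.* Take $h\asymp n^{-1/(2s+1)}$ and $\delta=ch^s$, and arrange the good intervals in groups of four. This gives $\mathcal R_n^*(w)\ge c\delta\ge c\psi_n$.

*Case $p>p_*$, or $p=p_*$ and $r\le q$.* Take $h\asymp\lambda^{1/(2s'+1)}$ and $\delta=ch^{s'}$, and put all the good intervals in one group. This gives $\mathcal R_n^*(w)\ge ch^{s'+1/p}\ge c\psi_n$.

*Case $p=p_*$ and $r>q$.* Fix $1/(2s+1)<\theta_1<\theta_2<1/(2s'+1)$, and use the $\Lambda\asymp\log n$ levels with $n^{\theta_1}\le2^j\le n^{\theta_2}$. Going from coarse to fine, select at each level good intervals, disjoint from those already selected, of total length between $c_w/(4\Lambda)$ and $c_w/(2\Lambda)$. Put
$$\delta_j=c\sqrt{\lambda2^j},\qquad m_j=\big\lfloor\Lambda^{-q/r}\lambda^{-q/2}2^{-jq(s'+1/2)}\big\rfloor .$$
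Both $m_j$ and $2^j/(\Lambda m_j)$ exceed a fixed positive power of $n$. We can therefore form $m_j$ groups at level $j$, each with $\log K\asymp\log n$, and (3.19) holds. Each entry in (3.20) is at most $c\Lambda^{-1/r}$. Thus
$$\mathcal R_n^*(w)^p\ge c\sum_jm_j\delta_j^p2^{-j}\ge c\Lambda^{1-q/r}\lambda^{(p-q)/2}\ge c\psi_n^p .$$

For the modulus term, take $\zeta\in C_c^\infty(0,1)$ equal to $1$ on $[\eta,1-\eta]$. Compare the densities $1$ and $1+h\zeta'$, for $0<h\le n^{-1/2}$. The divergence between the sample laws is bounded. On $[\eta,1-\eta]$ the two targets are $w(x)$ and $w(x+h)$. Taking the supremum over $h$ completes (iii).

For (iv), scaling shows that the increment of step $h$ of $u^{\beta-1/p}\mathbf 1_{\{u>0\}}$ has $L_p(\mathbb R)$ norm equal to $Ch^\beta$. The constant is finite because $0<\beta<1$. Hence $\omega(w,t)\le Ct^\beta$. Integrating over $[\frac12-t,\frac12]$ gives $\omega^{1/4}(w,t)\ge ct^\beta$ for small $t$, so (iii) supplies the first two terms of (3.1). If $\beta<1/p$, the third comes from Theorem 3.1(ii) with $a=1/p-\beta$. If $\beta\ge1/p$, the third is smaller than $\psi_n$. ∎

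### 3.4 An illustrative application

Let $w(u)=\gamma(1-u)^{\gamma-1}$ with $0<\gamma<1$, and let $p=1$. Then $a=1-\gamma$, $\nu_3\ge\min(\gamma,1/2)$ and $\nu_4=\nu_5=\gamma$, so only $\nu_1$ and $\nu_2$ can be minimal. For $\gamma\ne(s+1)/(2s+1)$, Theorem 3.1 gives
$$\mathcal R_n^*(w)\asymp\mathcal R_n(\hat g_1)\asymp n^{-s/(2s+1)}+n^{-\gamma s/(s+1)}.\tag{3.22}$$

**(a) Series systems.** Example 1.1 has $\gamma=1/m\le1/2$. The minimax $L_1$ rate is therefore exactly $n^{-s/(m(s+1))}$, for all $m\ge2$, all $q,r$ and all $s>1/q$. It is attained adaptively.

**(b) Random maxima.** If $\mathbb Eu^N=1-(1-u)^\gamma$ in Example 1.2, the $L_1$ rate is (3.22). If instead $\mathbb EN<\infty$, then $w\le\mathbb EN$ and $w'(u)\le\mathbb EN/(1-u)$, so (A.3) holds for every $a>0$. Theorems 3.1(i) and 3.2(iii) then give the minimax rate $n^{-s/(2s+1)}$ for all $p<p_*$, without a second moment on $N$.

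**(c) Trimming.** In Example 1.3, $\omega(w,t)\asymp t^{1/p}$. By (3.2), the minimax rate is exactly $\psi_n+n^{-1/(2p)}$.
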